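\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\BBP}{\texttt{BBP}$(T,K)$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Distributed Stochastic Saddle Point Problems:\\
Noise Amplification, Lower Bounds and Optimal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rate for distributed stochastic (strongly) convex-(strongly) concave saddle point problems in which each block of variables has its own smoothness, curvature and noise constants. With one constant of each kind, Beznosikov, Samokhin and Gasnikov showed that the optimal error is the sum of a deterministic and a statistical term. We prove that in general there is a third term: a method that saves communication by acceleration must amplify the noise. For strongly convex-strongly concave problems the amplification decays as the inverse fourth power of the number of rounds. We also give an algorithm that attains all three terms, up to absolute constants, on every connected network. Its gossip version loses one logarithmic factor. The third term is present even on a single machine.
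\end{abstract}

\noindent\textbf{Keywords:} distributed optimization; saddle point problems; lower and upper bounds; stochastic optimization; acceleration

\section{Introduction}

Suppose that $M$ devices jointly solve the saddle point problem (SPP)
\begin{equation}\label{eq:main}
\min_{x\in\X}\max_{y\in\Y} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),
\end{equation}
where device $m$ observes only noisy gradients of $f_m$. Examples come from adversarial training, robust learning and Lagrangian forms of constrained problems. A method has two budgets: $T$ oracle calls per device and $K$ communication rounds. It may aggregate vectors through a server (the centralized case) or by gossip between neighbors (the decentralized case).

Beznosikov, Samokhin and Gasnikov \cite{BSG} studied $L$-smooth, $\mu$-strongly convex-strongly concave problems with noise variance $\sigma^2$. On a network of diameter $\Delta$ they showed that, up to logarithms, the optimal squared distance to the solution is
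\begin{equation}\label{eq:old}
\|z^0-z^*\|^2\exp\Big(-\Theta\Big(\frac{\mu S}{L}\Big)\Big)+\frac{\sigma^2}{\mu^2MT},
\qquad S:=\min\Big\{T,\frac K\Delta\Big\}.
\end{equation}
Here $S$ is the number of sequential global steps that the budgets allow. It affects only the first term, so the least communication and the least statistical error are attained together.

In applications the two players are often very different. A Lagrangian, for instance, is curved in $x$ and linear in $y$. Accelerated methods then need far fewer than $L/\mu$ steps. One might expect the optimal rate to be the accelerated deterministic rate plus the same statistical term, as it is for bilinear coupling \cite{CLO}. We show that this is false, and we find the correct rate.

\subsection{Our contributions}

Let $L_x,L_y,L_{xy}$ be the block smoothness constants, $\mu_x,\mu_y$ the curvature constants and $\sigma_x^2,\sigma_y^2$ the block variances (see Section~\ref{sec:set}). Put
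\[
\kappa_x=\frac{L_x}{\mu_x},\quad \kappa_y=\frac{L_y}{\mu_y},\quad
\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\quad
\nu_x=\frac{\sigma_x^2}{\mu_x},\quad \nu_y=\frac{\sigma_y^2}{\mu_y}.
\]
Exchanging the players if necessary, we assume $\kappa_x\ge\kappa_y$. The rate involves two time scales,
\[
\kappa=\sqrt{\kappa_x}+\kappa_{xy}+\sqrt{\kappa_{xy}}\,(\kappa_x\kappa_y)^{1/4}
\qquad\text{and}\qquad \tau=\sqrt{\kappa_x\kappa_{xy}} .
\]
We measure errors by $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$ and assume $\|z^0-z^*\|_\mu\le R$. Our main result is that the optimal error is of order
\begin{equation}\label{eq:new}
R^2e^{-\Theta(S/\kappa)}+\min\{R^2,V\},\qquad
V:=\frac{\nu_x+\nu_y}{MT}+\frac{\nu_y}{MT}\Big(\frac{\tau}{S}\Big)^4 .
\end{equation}

$\bullet$ \textbf{Lower bounds.} The last term of $V$ is new, and we prove that it is unavoidable in the model of \cite{BSG}. Deterministic progress takes place on the scale $S\asymp\kappa$, but the statistical limit in general requires $S\gtrsim\tau$. The threshold $\tau$ can be as large as $\kappa^{3/2}$. For large $M$ the effect persists even when all devices hold the same function.

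$\bullet$ \textbf{Optimal algorithms.} We attain \eqref{eq:new} on every connected network, with no logarithmic factors. A gossip version has the same guarantee with $\tilde{\mathcal O}(\sqrt\chi)$ in place of $\Delta$, where $\chi$ is the condition number of the network. For equal block constants we recover \eqref{eq:old}.

$\bullet$ \textbf{Convex-concave problems.} We also prove matching bounds on the duality gap. They contain a new term of order $(MT)^{-1/6}S^{-2/3}$. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.8}
\begin{tabular}{cccc}
\hline
 & & \textbf{deterministic part} & \textbf{noise part}\\ \hline
\texttt{sc} & \cite{BSG} & $e^{-\Theta(\mu S/L)}$ & $\frac{\sigma^2}{\mu MT}$\\
 & \cite{ZAG} & $e^{-\Theta(S/(\kappa_x+\kappa_{xy}))}$ & $\frac{\nu_x+\nu_y}{MT}$\\
 & \cite{LL} & $e^{-\Theta(\sqrt{\mu_x\mu_y}S/L)}$ & $\frac{\sigma^2}{\mu MT}$\\
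 & here (lower and upper) & $e^{-\Theta(S/\kappa)}$ & $\frac{\nu_x+\nu_y}{MT}+\frac{\nu_y}{MT}\left(\frac\tau S\right)^4$\\ \hline
\texttt{c} & \cite{BSG} & $\frac{L\Omega_z^2}{S}$ & $\frac{\sigma\Omega_z}{\sqrt{MT}}$\\
 & here (lower and upper) & $\frac{L_x\Omega_z^2}{S^2}+\frac{\bar L\Omega_z^2}{S}$ &
 $\frac{\sigma\Omega_z}{\sqrt{MT}}+\Big(\frac{\sigma_yL_xL_{xy}\Omega_z^5}{\sqrt{MT}\,S^2}\Big)^{1/3}$\\ \hline
\end{tabular}
\caption{Rates for strongly convex-strongly concave (\texttt{sc}) and convex-concave (\texttt{c}) problems. Notation: $L=\max\{L_x,L_y,L_{xy}\}$, $\bar L=L_{xy}+\sqrt{L_{xy}}(L_xL_y)^{1/4}$, $\mu=\min\{\mu_x,\mu_y\}$, $\sigma^2=\sigma_x^2+\sigma_y^2$, and $\Omega_z$ is the diameter of the domain. Logarithms in earlier results are omitted. The single-machine methods of \cite{ZAG,LL} are run with mini-batches.}
\label{tab}
\end{table}

\subsection{Related works}

$\bullet$ \textbf{Deterministic SPPs.} Zhang, Hong and Zhang \cite{ZHZ} proved a lower bound with coefficient $\sqrt{\kappa_x}+\kappa_{xy}$. Wang and Li \cite{WL}, improving on \cite{LJJ}, obtained an upper bound that equals $\kappa$ after rescaling, up to logarithms. The recent paper \cite{NL} shows by a nonlinear chain that their bound is tight up to logarithms. The coefficient $\kappa$ is therefore known, and we do not claim it.

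$\bullet$ \textbf{Stochastic SPPs.} For general coupling, Zhang, Aybat and G\"urb\"uzbalaban \cite{ZAG} reach the statistical term $\nu_x+\nu_y$, but their step count is linear in $\kappa_x$. Lan and Li \cite{LL} accelerate, but divide all of the noise by the smaller curvature constant. To our knowledge, neither the necessity of such a compromise nor its exact form was known.

$\bullet$ \textbf{Distributed SPPs.} Kovalev et al.\ \cite{KBS} give optimal methods for finite sums with a common strong monotonicity constant. Metelev et al.\ \cite{MRGK} treat $\mu_x\ne\mu_y$ by inexact oracles and mini-batching. Federated variational inequalities under weaker noise assumptions are studied in \cite{NDDG}. Luo, Rodomanov and Stich \cite{LRS} use block constants in a different model, where the two players are the two devices.

\section{Settings and assumptions}\label{sec:set}

The sets $\X,\Y$ are closed and convex, and $\Z=\X\times\Y$ contains the starting point $z^0=0$. We write $z=(x,y)$ and $F=(F^x,F^y)=(\nabla_xf,-\nabla_yf)$, and define $F_m$ in the same way. As in \cite{BSG}, Assumptions 1 and 2 concern only the global function.

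\medskip\noindent\textbf{Assumption 1.} For all $z,z'\in\Z$,
\begin{align*}
\|F^x(z)-F^x(z')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|F^y(z)-F^y(z')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}

\noindent\textbf{Assumption 2(sc).} $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Its saddle point satisfies $\|z^*\|_\mu\le R$.

\smallskip\noindent\textbf{Assumption 2(c).} $f$ is convex in $x$ and concave in $y$. In this case we order the players so that $L_x\ge L_y$.

\smallskip\noindent\textbf{Assumption 3.} An oracle call of device $m$ at $z\in\Z$ draws a fresh sample $\xi$ and returns an unbiased estimate $F_m(z,\xi)$ of $F_m(z)$. The two blocks of the estimate have variances at most $\sigma_x^2$ and $\sigma_y^2$.

\smallskip\noindent\textbf{Assumption 4.} The diameter of $\Z$ is at most $\Omega_z$.

\medskip
An \emph{\texttt{sc} problem} satisfies Assumptions 1, 2(sc) and 3. A \emph{\texttt{c} problem} satisfies Assumptions 1, 2(c), 3 and 4. For \texttt{c} problems the criterion is $\gap(z)=\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y)$. With the notation of Table~\ref{tab}, their rate will be
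\begin{equation}\label{eq:G}
\mathcal G:=\frac{L_x\Omega_z^2}{S^2}+\frac{\bar L\Omega_z^2}{S}+\frac{\sigma\Omega_z}{\sqrt{MT}}
+\Big(\frac{\sigma_yL_xL_{xy}\Omega_z^5}{\sqrt{MT}\,S^2}\Big)^{1/3}.
\end{equation}

The devices form a connected undirected graph of diameter $\Delta$. We assume $S\ge1$, and for $M=1$ we put $S=T$. A gossip matrix $W$ is symmetric, positive semidefinite, supported on the edges and the diagonal, and has kernel $\mathrm{span}(\mathbf 1)$. The ratio of its extreme positive eigenvalues is $\chi$. We use the class of methods from \cite[Definition 2.2]{BSG}.

\begin{definition}
A \BBP{} is a possibly randomized algorithm in which each device stores $x$-vectors and $y$-vectors, initially only $0$. A device may form linear combinations of its vectors and project them onto $\X$ or $\Y$. At most $T$ times, it may call its oracle at a stored feasible pair and store the answer. In each of at most $K$ rounds, neighbors exchange their memories. The output $\hat z\in\Z$ lies blockwise in the span of all memories.
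\end{definition}

In the variables $\sqrt{\mu_x}\,x$ and $\sqrt{\mu_y}\,y$, an \texttt{sc} problem has curvature constants $1$, smoothness constants $\kappa_x,\kappa_y,\kappa_{xy}$ and variances $\nu_x,\nu_y$. The norm $\|\cdot\|_\mu$ becomes Euclidean. We call such a problem \emph{normalized}. The letter $C$ and all asymptotic notation without a tilde refer to absolute constants.

\section{Lower bounds}\label{sec:lb}

The results of this section hold on every connected graph, and the dimension of the problem may depend on the parameters. The proofs are in Appendix~\ref{app:lb}.

\subsection{Deterministic lower bounds}

\begin{theorem}\label{th:det}
Let $\max\{\kappa_x-1,\kappa_{xy}\}\ge1$. There is an \texttt{sc} problem with exact oracles on which every \BBP{} has $\|\hat z-z^*\|_\mu^2=\Omega(R^2e^{-CS/\kappa})$.
\end{theorem}

This is a network form of the results of \cite{ZHZ,NL}. We include a proof because we need chains that can be split between devices. The hypothesis excludes only problems with $\kappa=\mathcal O(1)$.

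\subsection{Stochastic lower bounds}

The first bound is classical.

\begin{theorem}\label{th:stat}
For every \BBP{} there is an \texttt{sc} problem with $\E\|\hat z-z^*\|_\mu^2=\Omega(\min\{R^2,\frac{\nu_x+\nu_y}{MT}\})$.
\end{theorem}

In \cite{BSG} the deterministic and the stochastic difficulty are placed in separate coordinates. Our main lower bound makes them interact.

\begin{theorem}\label{th:amp}
Let $\kappa_x\ge2$, $\kappa_{xy}\ge8$ and $S\ge\kappa$. There is an \texttt{sc} problem on which every \BBP{} has
\begin{equation}\label{eq:amp}
\E\|\hat z-z^*\|_\mu^2=\Omega\Big(\min\Big\{R^2,\ \frac{\nu_y}{MT}\Big(\frac\tau S\Big)^4\Big\}\Big).
\end{equation}
In this problem the $x$-gradients are exact, $\Y$ is a box, and $f+\frac{\mu_y}2\|y\|^2$ is affine in $y$.
\end{theorem}

In the hard problem a method must discover about $\kappa_{xy}$ dual coordinates one after another. Each can be found in two ways. The method can traverse a long path of primal coordinates, which costs steps. It can also use a direct coupling, whose signal saturates at a small value and is hidden by the noise, which costs samples. The saturation is inactive at the solution, so the solution still spreads over all the dual coordinates.

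The local functions in Theorem~\ref{th:amp} need not be convex-concave, which the assumptions allow. The next result shows that the effect does not depend on this.

\begin{theorem}\label{th:hom}
Let $\kappa_x\ge2$, $\kappa_{xy}\ge8$, $\nu_x=\nu_y$, $\kappa\le K\le\min\{T,\tau\}$ and $M\ge10^6\kappa_x^8$. Then \eqref{eq:amp} holds, with $K$ in place of $S$, for an \texttt{sc} problem in which all devices have the same function and the same oracle distribution.
\end{theorem}

\subsection{Connection of lower bounds}

\begin{theorem}\label{th:lb}
For every \BBP{} there are

$\bullet$ if $\max\{\kappa_x-1,\kappa_{xy}\}\ge1$, an \texttt{sc} problem with $\E\|\hat z-z^*\|_\mu^2=\Omega\big(R^2e^{-CS/\kappa}+\min\{R^2,V\}\big)$;

$\bullet$ a \texttt{c} problem with $\E\,\gap(\hat z)=\Omega(\mathcal G)$.
\end{theorem}

For every $\chi\ge1$ there is a network with condition number $\chi$ and $\Delta\ge\sqrt\chi/8$; see the proof of \cite[Theorem 3.2]{BSG}, which follows \cite{Scaman}. On this network the bounds hold with $S=\min\{T,K/\sqrt\chi\}$.

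\section{Optimal algorithms}\label{sec:oa}

\subsection{Centralized case}

We describe the method for a normalized problem. One \emph{query} $\hat F(z)$ is the average of $B$ fresh oracle answers from each device. It takes at most $P=2\Delta$ rounds along a shortest-path tree.

Algorithm~\ref{alg:epoch} has three loops, each based on a known idea. The outer loop accelerates in $x$ as in \cite{LJJ,LL}, in the contracting form of \cite{DN}. The middle loop is the extragradient method for bifunctions \cite{FA}, in which each player responds to a frozen opponent; see also \cite{LRS}. The inner loop computes these responses by accelerated dual averaging \cite{Nes05} and returns two points, as in gradient sliding \cite{Lan}.

The parameter that matters for the noise is $r$, the amount of outer acceleration. It divides the leading step count by $r^{1/4}$ and multiplies the effect of the dual noise by $r$. We take the smallest $r$ that a step budget $D\ge\kappa$ permits, and we decrease it from epoch to epoch.

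\begin{algorithm}[h]
\caption{\texttt{Epoch}$(z^{\rm in},D,B)$}\label{alg:epoch}
\begin{algorithmic}
\STATE \textbf{Parameters:} $r=\max\{1,(\tau/D)^4\}$, \ $\lambda=1+2\kappa_{xy}/\sqrt r$, \ $\beta=\lambda/18$,
\STATE \qquad $J=\lceil5\sqrt r\rceil$, \ $I=\lceil204\lambda\rceil$, \ $n=\lceil21D/(\lambda\sqrt r)\rceil$.
\STATE \textbf{Initialization:} $(x_0,y_0)=z^{\rm in}$, \ $\bar x_0=x_0$, \ $t_0=0$.
\FOR{$k=1,\dots,J$}
\STATE $t_k=\frac12\big(1+(1+4t_{k-1}^2)^{1/2}\big)$, \ $\Pi_k(u):=(1-1/t_k)\bar x_{k-1}+u/t_k$, \ $p_0=(x_{k-1},y_{k-1})$
\FOR{$i=1,\dots,I$}
\STATE $(\hat z_i,\,\cdot\,)=\texttt{Inner}(p_{i-1},p_{i-1})$, \quad $(\,\cdot\,,p_i)=\texttt{Inner}(\hat z_i,p_{i-1})$
\ENDFOR
\STATE $(\hat x,y_k)=\frac1I\sum_i\hat z_i$, \quad $\bar x_k=\Pi_k(\hat x)$, \quad $x_k=$ the $x$-block of $p_I$
\ENDFOR
\STATE \textbf{Output:} $z^{\rm out}=\big(\bar x_J,\ t_J^{-2}\sum_kt_ky_k\big)$.
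\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\texttt{Inner}$(z,p)$, where $z=(x,y)$}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Initialization:} $w_0=\bar w_0=p$, \ $A_j=j(j+1)/2$.
\FOR{$j=1,\dots,n$}
\STATE $(u,v)=\underline w_j=(A_{j-1}\bar w_{j-1}+jw_{j-1})/A_j$
\STATE $G_j=\big(\frac{t_k}r\hat F^x(\Pi_k(u),y),\ \hat F^y(\Pi_k(x),v)\big)$ \quad (two queries)
\STATE $w_j=\mathrm{proj}_\Z\big(p-(\lambda A_j+\beta A_n)^{-1}\sum_{l\le j}lG_l\big)$, \quad $\bar w_j=(A_{j-1}\bar w_{j-1}+jw_j)/A_j$
\ENDFOR
\STATE \textbf{Output:} $(\bar w_n,w_n)$.
\end{algorithmic}
\end{algorithm}

Let $C_0=1.2\cdot10^5$ and
\[
\bar D=\frac{\min\{T,K/P\}}{8C_0},\qquad D_j=\max\{\kappa,2^{-j}\bar D\},\qquad B_j=\Big\lceil\frac{2^{-j}T}{4C_0D_j}\Big\rceil .
\]
For an \texttt{sc} problem, start from $z=z^0$ and set $z\leftarrow\texttt{Epoch}(z,D_j,B_j)$ for $j=\lfloor\bar D/\kappa\rfloor-1,\dots,1,0$. No epoch is run if $\bar D<\kappa$. For a \texttt{c} problem, add $\frac\mu2(\|x\|^2-\|y\|^2)$ to every $f_m$, where $\mu=C_1\mathcal G/\Omega_z^2$ and $C_1$ is a large absolute constant. Then normalize and run only the epoch $j=0$.

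\begin{theorem}\label{th:ub}
This method is a \BBP, and its output satisfies

$\bullet$ $\E\|\hat z-z^*\|_\mu^2=\mathcal O\big(R^2e^{-S/(C\kappa)}+V\big)$ on every \texttt{sc} problem;

$\bullet$ $\E\,\gap(\hat z)=\mathcal O(\mathcal G)$ on every \texttt{c} problem, provided $S\ge C$.
\end{theorem}

If $V>R^2$, one can return $z^0$ instead. Thus Theorems~\ref{th:lb} and~\ref{th:ub} establish \eqref{eq:new}.

\subsection{Decentralized case}

Now every device runs its own copy of the method and computes its mini-batches at its own points. Each exact average is replaced by $P$ rounds of Chebyshev gossip \cite{Scaman}.

\begin{theorem}\label{th:dec}
Let Assumption 4 hold, let each $F_m$ be $L_{\max}$-Lipschitz, and let $\E\|F_m(z,\xi)\|^2\le G^2$ on $\Z$. For every $\varepsilon>0$ there is $P=\tilde{\mathcal O}(\sqrt\chi)$ such that the mean of the local outputs satisfies the bounds of Theorem~\ref{th:ub} with $S=\min\{T,K/P\}$, up to an additive $\varepsilon$. The hidden factor is one logarithm of a polynomial in $T$, $1/\varepsilon$ and the normalized values of $L_{\max},G,\Omega_z$.
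\end{theorem}

\textbf{Discussions.}

$\bullet$ In the setting of \cite{BSG} we have $\kappa\asymp\tau=L/\mu$. The new term is then absorbed by the other two, and we obtain \eqref{eq:old} without hidden logarithms.

$\bullet$ For $\varepsilon\le R^2/C$, the following conditions are necessary and sufficient, up to constants, to reach error $\varepsilon$ in the \texttt{sc} case:
\[
MT\gtrsim\frac{\nu_x+\nu_y}\varepsilon,\qquad
\min\Big\{T,\frac K\Delta\Big\}\gtrsim\kappa\log\frac{R^2}\varepsilon+\tau\Big(\frac{\nu_y}{MT\varepsilon}\Big)^{1/4}.
\]
For example, keep one $\mu$ and one noise level, and let $(\kappa_x,\kappa_{xy},\kappa_y)=(q^2,q,1)$ with $R^2/\varepsilon$ constant. The guarantee of \cite{BSG} requires $\Delta q^2$ rounds. With an optimal number of samples, $\Theta(\Delta q^{3/2})$ rounds are necessary and sufficient. The minimum of $\Theta(\Delta q)$ rounds requires $\Theta(q^2)$ times more samples.

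$\bullet$ For $M=1$ the oracle complexity is
$\Theta\big(\kappa\log\frac{R^2}\varepsilon+\frac{\nu_x+\nu_y}\varepsilon+(\kappa_x^2\kappa_{xy}^2\nu_y/\varepsilon)^{1/5}\big)$.
In the example with $\nu_y/\varepsilon=q$, the first two terms are of order $q$ and the third is of order $q^{7/5}$.

$\bullet$ The lower bounds are proved for the class \BBP, and Theorem~\ref{th:amp} uses a constraint on $y$. We do not claim that the logarithm in Theorem~\ref{th:dec} is necessary. The Minty case and the local method of \cite{BSG} are not treated here.

\appendix
\part*{Supplementary Material}

Unless stated otherwise, \texttt{sc} problems are normalized. We abbreviate $a=\kappa_x$, $b=\kappa_y$, $c=\kappa_{xy}$, so that $\tau^2=ac$.

\section{General facts and technical lemmas}

\textbf{Paths.} As in \cite{LTZJ}, we slow a method down by inserting long paths between coordinates. For $u=(u_0,\dots,u_H)$, let $\tilde u$ be $u$ with its two end coordinates divided by $\sqrt H$. For a stiffness $k>0$, define
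\[
Q(u)=\frac{kH^2}2\sum_{j=1}^H(\tilde u_j-\tilde u_{j-1})^2 .
\]
The $j$th summand is called \emph{link} $j$. The Hessian of $Q$ has norm at most $4kH^2$, and the same holds for several paths joined end to end. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
Q(u)-\tfrac k2(u_0-u_H)^2\ \text{ is a nonnegative, hence convex, quadratic form.}
\end{equation}

\textbf{Splitting.} Our hard functions have the form $f=f_0+(\text{sum of links})$. Following \cite{AS,Scaman,BSG}, fix two devices at distance $\Delta$; they coincide if $M=1$. One owns the odd links and the other owns the even links. Let $f_m$ be $f_0$ plus $M$ times the links owned by $m$.

All feasible sets below are closed under setting a coordinate to zero. Hence a projection never creates a new nonzero coordinate.

\begin{lemma}\label{lem:relay}
Let some of the coordinates be grouped into levels $0,1,2,\dots$. Consider a period of the run at whose start all stored vectors vanish on the levels $\ge1$. Suppose that during this period, for each $j\ge1$, a call at a point vanishing on the levels $\ge j$ returns a vector vanishing on these levels, unless the caller owns link $j$ and the point is nonzero on level $j-1$. Then reaching a level $\ge j$ within the period takes at least $j$ calls by the two owners and at least $(j-1)\Delta$ rounds.
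\end{lemma}

\begin{proof}
The first call that reaches a level $\ge j$ is made by the owner of link $j$, at a point that is nonzero on level $j-1$. For $j\ge2$ it therefore comes after the first call that reaches a level $\ge j-1$. Only the owner of link $j-1$ can reach the levels $\ge j-1$ by local computation from a memory that vanishes there. So such a vector must travel from one owner to the other, which takes $\Delta$ rounds.
\end{proof}

\section{Proof of Theorems from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Deterministic lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:det}]
We use three unconstrained chains with levels $z_j=(x_j,y_j)\in\mathbb R^2$. In each, link $j$ is a quadratic form in $z_{j-1},z_j$, and $\nabla f_0(z)$ vanishes on the levels $\ge j\ge1$ whenever $z$ does. By Lemma~\ref{lem:relay}, $\hat z$ vanishes on the levels above $2S$.

For each chain we give an infinite profile $\bar z\ne0$ with $\bar z_{j+H}=e^{-t}\bar z_j$ that is stationary on all levels $j\ge1$. A linear term on level $0$, included in $f_0$, makes it stationary there too. If the chain is cut at level $NH$, the gradient at the truncated profile tends to zero as $N\to\infty$. By strong monotonicity, so does the distance from the truncated profile to $z^*$. Take $N$ large and replace $f$ by $\alpha^2f(\cdot/\alpha)$ so that $\|z^*\|_\mu=R$. Then
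\[
\|\hat z-z^*\|_\mu^2\ge\tfrac12R^2e^{-2t(2S/H+1)} .
\]
It remains to find a chain with $t\le2$ and $t/H\le C/\kappa$.

\emph{Quadratic chains} \cite{Nes04,ZHZ}. Let $H=1$, and let the quadratic part of $f_0$ be $\frac12\|x\|^2-\frac12\|y\|^2$. The links $\frac{a-1}8(x_j-x_{j-1})^2$ give the profile $(e^{-tj},0)$ with $\sqrt{a-1}\sinh(t/2)=1$. The links $\frac c2(x_{j-1}y_j-x_jy_{j-1})$ give $(e^{-tj},e^{-tj})$ with $c\sinh t=1$. One of the two has $t\le2/\max\{\sqrt{a-1},c\}$. This suffices unless $\sqrt c\,(ab)^{1/4}>80(\sqrt a+c)$, which we now assume.

\emph{A nonlinear chain.} Rescale the blocks so that $\mu_y=\sqrt{a/b}$, $\mu_x=1/\mu_y$, $L_x=L_y=L:=\sqrt{ab}$ and $L_{xy}=c$. Then $L\ge c\ge6400\mu_y$. Put
\[
\rho=c/120\ge50\mu_y,\qquad H=\lfloor\sqrt{L/c}\rfloor,\qquad k=6\rho,\qquad t=2/\rho .
\]
Then $t/H\le480/\sqrt{Lc}\le C/\kappa$. For scalars $x,y,x',y'$ write $d_x=x-x'$, $d_y=y-y'$, $w=d_x-d_y$, and define
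\[
\varphi(x,y;x',y')=xy'-x'y+(w-x')_+^2-(-w-y')_+^2-\tfrac32w|w|-\tfrac12d_x^2+\tfrac12d_y^2 .
\]
This function has three properties.

(i) At $x'=y'=0$ we have $\partial_{x'}\varphi=w-4w_+-2(-w)_++3|w|=0$ and $\partial_{y'}\varphi=w+2w_++4(-w)_+-3|w|=0$. Also $\nabla\varphi(0)=0$.

(ii) $\varphi+3d_x^2-3d_y^2$ is convex-concave. Indeed, for fixed $y,y'$ the nonconvex terms of $\varphi$ are functions of $d_x$ with total curvature at least $-2-3-1$. Exchanging the two blocks changes the sign of $\varphi$.

(iii) $\nabla\varphi$ is Lipschitz with constant $1+14+14+12+2=43$.

Call $Z_i=z_{iH}$ the anchors. Join consecutive anchors by the links of $Q$ in $x$ and of $-Q$ in $y$. Apart from its linear term, let
\[
f_0=\rho\sum_i\varphi(Z_i;Z_{i+1})+\tfrac12\sum_j(\gamma_{x,j}x_j^2-\gamma_{y,j}y_j^2).
\]
The coefficients equal $\mu_x,\mu_y$ off the anchors. On the anchors they take values $\gamma_x\in[\mu_x,6\mu_x]$ and $\gamma_y\in[\mu_y,6\mu_y]$, chosen below. By (i), $f_0$ has the required support property. By (ii) and \eqref{eq:Q}, $f$ has the curvature required in Assumption 2(sc). By (iii), its cross constant is at most $86\rho\le c$, and its diagonal constants are at most $86\rho+24\rho H^2+6\mu_y\le L$.

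Set $\bar Z_i=e^{-ti}(\mu_y,1)$, and choose the other levels to be stationary given the anchors. For $\mu\in\{\mu_x,\mu_y\}$, minimizing $Q(u)+\frac\mu2\sum_{0<j<H}u_j^2$ over the interior coordinates gives a form $\frac\alpha2(u_0-u_H)^2+\frac\beta2(u_0^2+u_H^2)$. Testing with constant and with affine $\tilde u$, and using \eqref{eq:Q}, gives $0\le2\beta\le\mu$ and $|\alpha-6\rho|\le\mu/4$. Along the profile $w\ge0$, and both positive parts in $\varphi$ vanish. Stationarity at the anchors therefore reads
\begin{align*}
\gamma_x&=2\rho\mu_x\sinh t+2(\cosh t-1)\big[\alpha_x-\rho-3\rho(1-\mu_x)\big]-2\beta_x,\\
\gamma_y&=2\rho\mu_y\sinh t+2(\cosh t-1)\big[\alpha_y-\rho-3\rho(\mu_y-1)\big]-2\beta_y .
\end{align*}
We take these equations as definitions. We have $2\rho\sinh t\in[4,5]$ and $2(\cosh t-1)\le8/\rho^2$. Since $\rho\ge50\mu_y$, the middle terms are at most $\mu_x$ and $\mu_y$ in absolute value. So $\gamma_x$ and $\gamma_y$ lie in the required ranges.
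\end{proof}

\subsection{Stochastic lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
Let $f_m=\frac12(x-\theta)^2-\frac12y^2$ with $\theta=\pm\epsilon$ and $\epsilon^2=\min\{R^2,\nu_x/(4MT)\}$. Add $\mathcal N(0,\nu_x)$ noise to the $x$-gradient. The Kullback--Leibler divergence between the two runs is at most $2MT\epsilon^2/\nu_x\le\frac12$, so their total variation distance is at most $\frac12$. For one of the signs, $|\hat x-\theta|\ge\epsilon$ with probability at least $\frac14$. The same argument applies to $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:amp}]
\emph{Step 1: the function.} Put
\[
n=2\Big\lfloor\frac c4\Big\rfloor,\quad H=\Big\lceil\frac{16S}n\Big\rceil,\quad k=\frac a{12H^2},\quad
s^2=\frac1n\min\Big\{\frac{R^2}{28},\frac{\nu_yk^2}{36n^2MT}\Big\},\quad \delta=\frac{ns}k .
\]
We may assume $s>0$. We have $n\ge4$ and $c/4\le n\le c/2$. Since $S\ge c$ and $S^2\ge a$,
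\begin{equation}\label{eq:k}
2\le H\le\frac{17S}n,\qquad \frac{an^2}{3468\,S^2}\le k\le\frac{n^2}{18}.
\end{equation}
Let $\psi$ be the odd function with $\psi'(d)=\min\{1,(2-|d|/\delta)_+\}$. Then $\psi(d)=d$ for $|d|\le\delta$, $|\psi|\le\frac32\delta$, $0\le\psi'\le1$, and $\psi'$ is $1/\delta$-Lipschitz.

The variable $x$ is unconstrained and consists of $n$ paths $u_i=(u_{i,0},\dots,u_{i,H})$, with ends $p_i=u_{i,0}$ and $q_i=u_{i,H}$. Let $\Y=[0,s]^n$ and $y_{n+1}=0$. With a number $h$ fixed in Step 3, define
\begin{equation}\label{eq:hard}
f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+hy_1+\sum_{i=1}^n\Big[Q(u_i)-ny_ip_i+ny_{i+1}\big(q_i+\psi(p_i-q_i)\big)\Big].
\end{equation}
The links are those of the forms $Q(u_i)$, and everything else belongs to $f_0$.

\emph{Step 2: the constants.} For $y_{i+1}\in[0,s]$ the function $d\mapsto\frac k2d^2+ny_{i+1}\psi(d)$ is convex, because $ns/\delta=k$. Together with \eqref{eq:Q}, this shows that $f$ is $1$-strongly convex in $x$. Its smoothness constant in $x$ is at most $1+4kH^2+2k\le1+a/2\le a$. Its Hessian in $y$ is minus the identity. The gradient $(\psi',1-\psi')$ of $q+\psi(p-q)$ has norm at most $1$, so the cross constant is at most $2n\le c$.

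\emph{Step 3: the solution.} First replace $\psi$ by the identity. The coupling becomes $-n\sum_i(y_i-y_{i+1})p_i$. The minimum of $Q(u)+\frac12\|u\|^2$ subject to $u_0=p$ equals $\frac\omega2p^2$ for some $\omega\in[1,3]$; the upper bound follows by taking $\tilde u$ constant. Let each $u_i$ be this minimizer for $p=p_i$. The remaining stationarity conditions are
\[
\omega p_i=n(y_i-y_{i+1}),\qquad y_i=n(p_{i-1}-p_i)\quad(i\ge2),\qquad y_1=h-np_1 .
\]
Define $t$ by $2\sinh(t/2)=\sqrt\omega/n$, so that $tn\le\sqrt3$. The conditions hold for
\[
y_i^*=s\,\frac{\sinh(t(n+1-i))}{\sinh(tn)},\qquad p_i^*=\frac n\omega(y_i^*-y_{i+1}^*),\qquad h:=s+np_1^* .
\]
These values satisfy
\begin{equation}\label{eq:sol}
\frac s2\cdot\frac{n+1-i}n\le y_i^*\le s,\qquad 0\le p_i^*\le s\,tn\coth(tn)\le3s .
\end{equation}
Moreover, $\frac k2(p_i^*-q_i^*)^2\le Q(u_i^*)\le\frac{\omega-1}2(p_i^*)^2\le9s^2$. By \eqref{eq:k},
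\[
|p_i^*-q_i^*|\le s\sqrt{18/k}\le ns/k=\delta .
\]
So $\psi$ and $\psi'$ agree with the identity and its derivative at this point. The point is feasible and stationary for \eqref{eq:hard}, and hence it is the saddle point. Finally, $\|z^*\|^2\le ns^2+\sum_i\omega(p_i^*)^2\le28ns^2\le R^2$.

\emph{Step 4: the oracle.} Call $(y_i,u_i)$ group $i$. If $z$ vanishes on the groups after $i$, then the only coordinate of $\nabla f_m(z)$ in those groups that can be nonzero is
\[
\partial f_m/\partial y_{i+1}=n\big(q_i+\psi(p_i-q_i)\big).
\]
We hide it by the Bernoulli masking of \cite{Arj}. Let $\xi$ be a Bernoulli variable with mean $\pi=n/(16MT)<1$. If the last nonzero group of $z$ is $i<n$ and $q_i=0$, the oracle multiplies this coordinate by $\xi/\pi$. Everything else is returned exactly. The oracle is unbiased, and the variance of its $y$-block is at most
\[
\frac{(3n\delta/2)^2}\pi=\frac{36n^3s^2MT}{k^2}\le\nu_y .
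\]

\emph{Step 5: progress.} Say that a group is \emph{opened} when it first becomes nonzero in some memory. Groups are opened in order, at most one per call. The call that opens group $i$ makes only $y_i$ nonzero in that group.

Call the opening of group $i+1\ge2$ \emph{lucky} if $\xi=1$ in that call, and \emph{slow} otherwise. The expected number of calls with $\xi=1$ is at most $n/16$. So, with probability at least $\frac12$, there are at most $n/8$ lucky openings.

A slow opening of group $i+1$ requires a point with $q_i\ne0$. Between the openings of groups $i$ and $i+1$, all stored vectors have $y_{i+1}=0$. Hence Lemma~\ref{lem:relay} applies to this period, with levels $u_{i,0},\dots,u_{i,H}$. The period contains at least $H$ calls by the two owners and at least $(H-1)\Delta\ge H\Delta/2$ rounds. The periods are disjoint, so there are at most $2S/H\le n/8$ slow openings.

Thus, with probability at least $\frac12$, at most $1+n/4\le n/2$ groups are opened. On this event $\hat y_i=0$ for $i>n/2$, and \eqref{eq:sol} gives
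\[
\|\hat z-z^*\|^2\ge\frac{s^2}{4n^2}\sum_{j=1}^{n/2}j^2\ge\frac{ns^2}{96}.
\]
By \eqref{eq:k}, $k^2/n^2=\Omega(a^2c^2/S^4)$. The definition of $s$ now yields \eqref{eq:amp}.
\end{proof}

\begin{remark}
If $\sigma_x>0$, the oracle can be taken to be the gradient of a sample function. Order the coordinates as $y_1,u_1,y_2,u_2,\dots$, and let $z_{(i)}$ consist of $q_i$ and all later coordinates. Let $\vartheta$ be smooth with values in $[0,1]$, with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Take
\[
f_m(z,\xi)=f_m(z)+(\xi/\pi-1)\,n\sum_{i<n}\psi(p_i)\,\epsilon^2\tanh(y_{i+1}/\epsilon^2)\,\vartheta(\|z_{(i)}\|^2/\epsilon^2).
\]
At most one $i$ has both $|p_i|\ge\epsilon$ and $\|z_{(i)}\|<\epsilon$. So the variance bounds of Step 4 hold up to terms that vanish as $\epsilon\to0$, and halving $s$ absorbs these terms. The cutoffs have zero derivative in every zero coordinate, so Step 5 is unchanged.
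\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:hom}]
Here the noise takes over the role of the splitting, as in \cite{WBSS}. Give every device the whole function \eqref{eq:hard}, built with $K$ in place of $S$. Let $\X$ be the centered ball of radius $\|x^*\|$. From $c\le K\le\tau$ we get $c\le a$, and \eqref{eq:k} gives $ns^2\le\nu_ya^2/(MT)$. Since $F(z^*)=0$, on $\Z$ we have
\[
\|F(z)\|^2\le(2a)^2\cdot109\,ns^2\le\nu_x\pi',\qquad \pi':=\frac{500a^4}{MT}<1 .
\]
Order the coordinates as in the remark and keep the mask of Step 4. In addition, multiply by $\xi'/\pi'$ all $x$-coordinates of $F(z)$ that come after the last nonzero coordinate of $z$. Here $\xi'$ is an independent Bernoulli variable with mean $\pi'$. Assumption 3 holds.

The probability that some device sees $\xi'=1$ twice is at most $M(T\pi')^2/2\le\frac18$. Outside this event, no device advances two coordinates along the current path by itself. A slow opening then takes at least $H-1$ rounds, so there are at most $2K/H\le n/8$ of them. The conclusion of Step 5 holds with probability at least $\frac38$.
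\end{proof}

\subsection{Connection of lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lb}]
\emph{The \texttt{sc} case.} It suffices to obtain each term separately. In view of Theorems~\ref{th:det} and~\ref{th:stat}, only \eqref{eq:amp} remains. If $S\le\kappa$, Theorem~\ref{th:det} gives $\Omega(R^2)$. If $\tau^2\le8S^2$, Theorem~\ref{th:stat} gives \eqref{eq:amp}. Otherwise $ac>8S^2>8\kappa^2$. This forces $c>8$ and $a>8$, so Theorem~\ref{th:amp} applies.

\emph{The \texttt{c} case.} Define $\mu$ so that $\mu\Omega_z^2$ is the largest of the four terms in \eqref{eq:G}. By \cite[Theorem 3.4]{BSG}, minimizing a linear function on an interval under Gaussian noise gives the bound $\Omega(\sigma\Omega_z/\sqrt{MT})$; we place that problem in the noisier block. We may therefore assume $\mu\Omega_z^2>8\sigma\Omega_z/\sqrt{MT}$. Since $S\ge1$, inspecting the other three terms gives $\mu\le2\max\{L_x,L_{xy}\}$.

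Let $\mu'=\mu/2$. Consider \texttt{sc} problems with $\mu_x=\mu_y=\mu'$, smoothness constants $L_x+\mu'$, $L_y+\mu'$, $L_{xy}$, and $R^2=\mu'\Omega_z^2/4$. They satisfy $\max\{a-1,c\}\ge1$.

If the first or the second term of \eqref{eq:G} is the largest, then $\kappa\ge S$. If the fourth is the largest, then $\frac{\nu_y}{MT}(\tau/S)^4\ge64\mu'\Omega_z^2$, whereas $\frac{\nu_y}{MT}<\mu'\Omega_z^2$. Hence $\tau^2>8S^2$. In each case, as above, the problem from Theorem~\ref{th:det} or Theorem~\ref{th:amp} gives $\mu'\E\|\hat z-z^*\|^2=\Omega(R^2)$.

Intersect $\X$ and $\Y$ with the centered balls of radii $\|x^*\|$ and $\|y^*\|$. The diameter is now at most $\Omega_z$. Subtract $\frac{\mu'}2(\|x\|^2-\|y\|^2)$ from every $f_m$. The result $f'$ is a \texttt{c} problem with the required constants, and the arguments about zero coordinates are unaffected. For feasible $z$,
\[
\gap(z)\ge f'(x,y^*)-f'(x^*,y)\ge\tfrac{\mu'}2\|z-z^*\|^2+\tfrac{\mu'}2\big(\|z^*\|^2-\|z\|^2\big)\ge\tfrac{\mu'}2\|z-z^*\|^2 .
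\]
So $\E\,\gap(\hat z)=\Omega(\mu\Omega_z^2)=\Omega(\mathcal G)$.
\end{proof}

\section{Proof of Theorems from Section~\ref{sec:oa}}

\subsection{Centralized case}

To prepare for gossip, we allow queries of the form $\hat F(z)=F(z)+\xi+e$. The noise $\xi$ is conditionally centered, with block variances at most $\nu_x/(MB)$ and $\nu_y/(MB)$. The bias satisfies $\E\|e\|^2\le\epsilon_0^2$. In the centralized case $\epsilon_0=0$, and all terms containing $\epsilon_0$ are absent.

Fix an epoch with $D\ge\kappa$. From $D^2\ge a$ and $D^4\ge abc^2$ we get $r\le\max\{1,c^2\}$ and $r\le a/b$. Also $\sqrt r\ge ac/D^2$. With $a'=a/r$ and $c'=c/\sqrt r$, it follows that
\begin{equation}\label{eq:par}
b\le a',\qquad 2c'\le\lambda,\qquad \lambda\sqrt r\le3D,\qquad a\lambda\le3D^2 .
\end{equation}
The last inequality gives $n^2\ge144a'/\lambda$, hence $\beta A_n\ge4a'$. The number of queries in the epoch is
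\[
4JIn\le4\cdot6\sqrt r\cdot205\lambda\cdot\frac{24D}{\lambda\sqrt r}\le C_0D .
\]
Put $\Lambda=\lambda+\beta$, $\eta=\Lambda/I\le\frac1{192}$, and
\[
s^2=\frac{\nu_x/r+\nu_y}{MB},\qquad \mathcal E=\frac{s^2+\epsilon_0^2}{\lambda n}+\sqrt r\,\Omega_z\epsilon_0 .
\]
The symbol $\varrho$ denotes a random variable that does not depend on the comparison point and satisfies $\E\varrho\le C\mathcal E$. It may change from line to line.

In the next two lemmas the outer index $k$ is fixed. Norms, inner products and gradients of pairs refer to
\[
\|(x,y)\|_k^2=\frac r{t_k^2}\|x\|^2+\|y\|^2 .
\]
Since $\Z$ is a product, its projection in this norm is the Euclidean one. Let $h(x,y)=f(\Pi_k(x),y)$. For $z=(x,y)$ and $w=(u,v)$ define
\[
g_z(w)=h(u,y)-h(x,v).
\]
Then $g_z(z)=0$. The function $g_z$ is convex, $1$-strongly convex in $v$, and $a'$-smooth by \eqref{eq:par}. Moreover,
\begin{equation}\label{eq:cross}
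\|\nabla g_z(w)-\nabla g_{z'}(w)\|_k\le c'\|z-z'\|_k .
\end{equation}
In Algorithm~\ref{alg:inner} we have $G_j=\nabla g_z(\underline w_j)+\delta_j$ with $\delta_j=\xi_j+e_j$. Here $\xi_j$ is conditionally centered, $\E\|\xi_j\|_k^2\le s^2$ and $\E\|e_j\|_k^2\le2\epsilon_0^2$.

\begin{lemma}\label{lem:inner}
The output of \texttt{Inner}$(z,p)$ satisfies, for all $w\in\Z$,
\[
g_z(\bar w_n)+\tfrac\lambda2\|\bar w_n-p\|_k^2-g_z(w)\le\tfrac\Lambda2\big(\|w-p\|_k^2-\|w-w_n\|_k^2\big)+\langle\zeta,w-p\rangle_k+\varrho .
\]
The vector $\zeta$ is centered given the history before the call, and $\E\|\zeta\|_k^2\le2s^2/n$.
\end{lemma}

\begin{proof}
Let $l_j$ be the linearization of $g_z$ at $\underline w_j$, and let $d(w)=\frac\lambda2\|w-p\|_k^2$. The point $w_j$ minimizes over $\Z$ the function
\[
\Psi_j(w)=\tfrac{\beta A_n}2\|w-p\|_k^2+\sum_{i\le j}i\big[l_i(w)+d(w)+\langle\delta_i,w-w_{i-1}\rangle_k\big].
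\]
Strong convexity of $\Psi_{j-1}$ gives
\[
\Psi_j(w_j)\ge\Psi_{j-1}(w_{j-1})+\tfrac{\beta A_n}2\|w_j-w_{j-1}\|_k^2+j(l_j+d)(w_j)+j\langle\delta_j,w_j-w_{j-1}\rangle_k .
\]
Since $\bar w_j-\underline w_j=\frac j{A_j}(w_j-w_{j-1})$ and $j^2\le2A_j$, smoothness and convexity give
\[
A_j(g_z+d)(\bar w_j)\le A_{j-1}(g_z+d)(\bar w_{j-1})+j(l_j+d)(w_j)+a'\|w_j-w_{j-1}\|_k^2 .
\]
By $a'\le\beta A_n/4$, Young's inequality and induction,
\[
A_n(g_z+d)(\bar w_n)\le\Psi_n(w_n)+\sum_j\frac{j^2\|\delta_j\|_k^2}{\beta A_n}.
\]
Now use $\Psi_n(w_n)\le\Psi_n(w)-\frac{\Lambda A_n}2\|w-w_n\|_k^2$ and $l_j\le g_z$, and divide by $A_n$. With $\alpha_j=j/A_n$, the claim holds for $\zeta=\sum_j\alpha_j\xi_j$ and
\[
\varrho=\sum_j\Big(\alpha_j\langle\xi_j,p-w_{j-1}\rangle_k+\alpha_j\sqrt r\,\Omega_z\|e_j\|_k+\frac{\alpha_j^2}\beta\|\delta_j\|_k^2\Big).
\]
The moment bounds follow from $\sum_j\alpha_j=1$ and $\sum_j\alpha_j^2\le2/n$.
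\end{proof}

\begin{lemma}\label{lem:middle}
After the middle loop, for all $w=(u,v)\in\Z$,
\[
h(\hat x,v)-h(u,y_k)+\tfrac1{16}\|v-y_k\|^2\le\tfrac\eta2\big(\|w-p_0\|_k^2-\|w-p_I\|_k^2\big)+\langle\zeta_k,w-p_0\rangle_k+\varrho .
\]
The vector $\zeta_k$ is centered given the history before the loop, and $\E\|\zeta_k\|_k^2\le2\eta\mathcal E$.
\end{lemma}

\begin{proof}
Consider iteration $i$ and write $p=p_{i-1}$, $\hat z=\hat z_i$. Let $z^\circ$ minimize $\Gamma=g_p+\frac\lambda2\|\cdot-p\|_k^2$ over $\Z$, and let $\epsilon=\Gamma(\hat z)-\Gamma(z^\circ)$. Then $\frac\lambda2\|\hat z-z^\circ\|_k^2\le\epsilon$. The point $z^\circ$ is determined before the first call, so Lemma~\ref{lem:inner} with $w=z^\circ$ gives
\[
\epsilon\le\tfrac\beta2\|z^\circ-p\|_k^2+\varrho\le\beta\|\hat z-p\|_k^2+\tfrac19\epsilon+\varrho .
\]
Hence $\epsilon\le\frac\lambda{16}\|\hat z-p\|_k^2+\varrho$. Strong convexity also gives $\Gamma(w)-\Gamma(\hat z)\ge\frac\lambda4\|w-\hat z\|_k^2-2\epsilon$. Using $g_{\hat z}(\hat z)=0$, \eqref{eq:cross} and $c'\le\lambda/2$, we get for all $w\in\Z$
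\begin{align*}
g_{\hat z}(w)+\tfrac\lambda2\|w-p\|_k^2
&\ge\Gamma(w)-\Gamma(\hat z)+\tfrac\lambda2\|\hat z-p\|_k^2-c'\|\hat z-p\|_k\|w-\hat z\|_k\\
&\ge\tfrac\lambda4\|\hat z-p\|_k^2-2\epsilon\ \ge\ \tfrac\lambda8\|\hat z-p\|_k^2-\varrho .
\end{align*}
Apply this at the point $\bar w_n$ of the second call, and combine it with Lemma~\ref{lem:inner} for that call. For all $w\in\Z$,
\[
-g_{\hat z}(w)\le\mathcal A(w)-\tfrac\lambda8\|\hat z-p\|_k^2+\varrho,\qquad
\mathcal A(w):=\tfrac\Lambda2\big(\|w-p\|_k^2-\|w-p_i\|_k^2\big)+\langle\zeta,w-p\rangle_k .
\]
We use this inequality at $\frac78w+\frac18\hat z$. By strong convexity in $v$, the left side there is at least $\frac78\big(-g_{\hat z}(w)+\frac1{16}\|v-\hat y_i\|^2\big)$. The function $\mathcal A$ is affine, and $\mathcal A(\hat z)\le\lambda\|\hat z-p\|_k^2+\langle\zeta,\hat z-p\rangle_k$. The last inner product has mean zero, because $\hat z$ is determined before the second call. Therefore
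\[
h(\hat x_i,v)-h(u,\hat y_i)+\tfrac1{16}\|v-\hat y_i\|^2\le\mathcal A(w)+\varrho .
\]
Average over $i$ and apply Jensen's inequality. Replacing $p_{i-1}$ by $p_0$ in the inner products adds only terms of mean zero. The average $\zeta_k$ of the $I$ vectors $\zeta$ has second moment at most $2s^2/(nI)\le2\eta\mathcal E$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Let $\mathcal R=\frac{\nu_x+r\nu_y}{DMB}+r(\epsilon_0^2+\Omega_z\epsilon_0)$. Then
\[
\E\|z^{\rm out}-z^*\|^2\le\tfrac1{64}\E\|z^{\rm in}-z^*\|^2+C\mathcal R .
\]
Under Assumption 4, also $\E\,\gap(z^{\rm out})\le\Omega_z^2+C\mathcal R$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\max_{y\in\Y}f(x,y)$, and let $v_k$ attain this maximum at $\bar x_k$. Put $E_k=\|y_k-v_k\|^2$ and $\theta_k=1/t_k$. Apply Lemma~\ref{lem:middle} with $v=v_k$. Bound the $y$-part of the inner product by $\frac\eta2\|v_k-y_{k-1}\|^2+\|\zeta_k\|_k^2/(2\eta)$, and use convexity of $f$ in $x$. With $\zeta_k'=\sqrt r\,\theta_k\zeta_k^x$, we obtain for all $u\in\X$
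\begin{align*}
\Phi(\bar x_k)+\tfrac1{16}E_k&\le(1-\theta_k)f(\bar x_{k-1},y_k)+\eta\|v_k-y_{k-1}\|^2+U_k,\\
U_k&:=\theta_kf(u,y_k)+\tfrac{\eta r\theta_k^2}2\big(\|u-x_{k-1}\|^2-\|u-x_k\|^2\big)+\sqrt r\,\theta_k\langle\zeta_k',u-x_{k-1}\rangle+\varrho .
\end{align*}
For $k\ge2$ we have $1-\theta_k\ge\frac13$, and
\begin{align*}
f(\bar x_{k-1},y_k)&\le\Phi(\bar x_{k-1})-\tfrac12\|y_k-v_{k-1}\|^2,\\
\eta\|v_k-y_{k-1}\|^2&\le\tfrac1{64}\big(E_k+\|y_k-v_{k-1}\|^2+E_{k-1}\big).
\end{align*}
So $\mathcal P_k=\Phi(\bar x_k)+\frac3{64}E_k$ satisfies $\mathcal P_k\le(1-\theta_k)\mathcal P_{k-1}+U_k$. For $k=1$ we have $\theta_1=1$ and $\mathcal P_1\le2\eta\|y_1-y_0\|^2+U_1$.

Multiply by $t_k^2$ and sum, using $t_k^2-t_k=t_{k-1}^2$. Split $u-x_{k-1}$ into $u-x_0$ and $x_0-x_{k-1}$. The second part contributes terms of mean zero. For the first part,
\[
\sqrt r\Big\langle\sum_kt_k\zeta_k',u-x_0\Big\rangle\le\frac{\eta r}2\|u-x_0\|^2+\frac1{2\eta}\Big\|\sum_kt_k\zeta_k'\Big\|^2 .
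\]
The $\zeta_k'$ are martingale differences with $\E\|\zeta'_k\|^2\le2\eta\mathcal E$, and $k/2\le t_k\le k$. Hence, for all $u\in\X$,
\begin{equation}\label{eq:outer}
t_J^2\Phi(\bar x_J)-\sum_kt_kf(u,y_k)\le\eta r\|u-x_0\|^2+2\eta\|y_1-y_0\|^2+J^3\varrho .
\end{equation}
Note that $\sum_kt_k=t_J^2$ and $J\mathcal E\le C\mathcal R$. Concavity in $y$ and maximization over $u$ give the bound on the gap.

For the distance, take $u=x^*$. The left side of \eqref{eq:outer} is at least $\frac{t_J^2}2\|\bar x_J-x^*\|^2+\frac12\sum_kt_k\|y_k-y^*\|^2$. Also $\|y_1-y_0\|^2\le2\|y_1-y^*\|^2+2\|y_0-y^*\|^2$. Therefore
\[
\tfrac14t_J^2\|z^{\rm out}-z^*\|^2\le4\eta r\|z^{\rm in}-z^*\|^2+J^3\varrho .
\]
The claim follows because $16\eta r/t_J^2\le64\eta r/J^2\le\frac1{75}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ub}]
\emph{Budgets.} We have $\sum_jD_j\le3\bar D$. So there are at most $\frac38\min\{T,K/P\}$ queries, which fit into $K$ rounds. Each device makes at most $\sum_jC_0D_jB_j\le\frac T2+\frac38T$ oracle calls. Note that $\bar D=\Theta(S)$.

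\emph{The \texttt{sc} case.} In epoch $j$ we have $D_jB_j\ge2^{-j}T/(4C_0)$ and $r\le16^j\max\{1,(\tau/\bar D)^4\}$. So $\mathcal R\le C\,32^jV$. This epoch is followed by $j$ others, and Lemma~\ref{lem:epoch} gives
\[
\E\|\hat z-z^*\|^2\le64^{-\lfloor\bar D/\kappa\rfloor}R^2+C\sum_{j\ge0}64^{-j}32^jV=\mathcal O\big(R^2e^{-\bar D/\kappa}+V\big).
\]

\emph{The \texttt{c} case.} The regularized problem has $a=1+L_x/\mu$, $b=1+L_y/\mu$ and $c=L_{xy}/\mu$. Since $ab\le(a-1)(b-1)+2a$,
\[
\kappa\le C\big(1+\sqrt{L_x/\mu}+\bar L/\mu\big)\le C\big(1+S/\sqrt{C_1}\big)\le\bar D
\]
when $C_1$ and $S$ are large enough. Also $r\le C\big(1+L_x^2L_{xy}^2/(\mu S)^4\big)$. The squared diameter of the normalized domain is at most $\mu\Omega_z^2$, and regularization changes the gap by at most $\mu\Omega_z^2$. By Lemma~\ref{lem:epoch},
\[
\E\,\gap(\hat z)\le C\Big(\mu\Omega_z^2+\frac{\sigma^2}{\mu MT}+\frac{\sigma_y^2L_x^2L_{xy}^2}{\mu^5MTS^4}\Big).
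\]
Since $\mu\Omega_z^2\ge\mathcal G$, each of the last two terms is at most $\mu\Omega_z^2=C_1\mathcal G$.
\end{proof}

\subsection{Decentralized case}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
There is a Chebyshev polynomial of degree $P$ that equals $1$ at $0$ and is at most $\gamma=2e^{-2P/\sqrt\chi}$ in absolute value on the positive spectrum of $W$. In query $l$, the devices apply this polynomial of $W$ to their mini-batch vectors. Let $\bar g^l$ be the mean of these vectors, and let $g_m^l$ be the result at device $m$. Put $d_m=\max_l\|g_m^l-\bar g^l\|$. There are at most $S$ queries, so
\[
\frac1M\sum_m\E d_m^2\le S\gamma^2G^2 .
\]

Consider a virtual copy of the method that receives the vectors $\bar g^l$. In every copy, each new $x$- or $y$-point is formed in one of two ways. It is either a convex combination of earlier points, or the projection of an earlier point minus a linear combination of received vectors. In the second case the coefficients sum to at most $J\le S$. All coefficients are the same in all copies, and there are at most $S$ projection steps. By nonexpansiveness, every point of device $m$ is within $2S^2d_m$ of the corresponding virtual point.

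So the virtual copy runs the centralized method with queries $F(z)+\xi+e$. Here $\xi$ is the averaged sampling noise, and $e=\frac1M\sum_m(F_m(z_m)-F_m(z))$, where $z_m$ is the query point of device $m$. We can take $\epsilon_0=2L_{\max}GS^{5/2}\gamma$. Since $r\le S^2$, Lemma~\ref{lem:epoch} adds at most $CS^2(\epsilon_0^2+\Omega_z\epsilon_0)$ to the bounds of Theorem~\ref{th:ub} for the virtual output.

The mean of the local outputs differs from the virtual output by at most $2GS^{5/2}\gamma$ in root mean square, and the gap is $2G$-Lipschitz. All these additional errors sum to at most $\varepsilon$ for
\[
P=\big\lceil C\sqrt\chi\,\log(2+T+L_{\max}+G+\Omega_z+1/\varepsilon)\big\rceil .\qedhere
\]
\end{proof}

\end{document}
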